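# THE PRICE OF NOT WEIGHTING IN MODEL-ROBUST DESIGN FOR QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract** Kong and Wiens (2015) constructed minimax designs for unweighted quantile regression, when the response may be misspecified and the scale function is given. We ask by what factor their minimax loss can be reduced if the design and an asymptotically linear estimate are chosen together. With $p$ parameters, and a scale function whose extreme values have ratio at most $K$, the factor never exceeds $2K/\log(1+\sqrt{K/p})$. For $p\ge C\log^2(2K)$, with $C$ an absolute constant, we construct models in which weighted quantile regression gains a factor of this order over every design for the unweighted estimate. Under homoscedasticity the order is $\sqrt p$. If the response is exactly specified and $p$ is unrestricted, the largest factor is asymptotic to $K/\log K$. Thus optimizing the design improves on the Kantorovich bound by a logarithm, and by no more. All results concern approximate designs and asymptotic mean squared error.

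**Key words and phrases** Heteroscedasticity; Kantorovich inequality; Minimax; Misspecified response; Regression weights

## 1 Introduction

Box and Draper (1959) showed that a small error in a fitted response can greatly change the choice of design. Huber (1975) turned this observation into a minimax problem over an $L_2$-neighbourhood of the response. Kong and Wiens (2015) carried that problem over to the regression quantiles of Koenker and Bassett (1978), for which non-robust designs had been studied by Dette and Trampisch (2012). For a given scale function $\sigma$ they evaluated the maximum mean squared error (MSE) and minimized it over designs. Their estimate is unweighted, so that whatever is known about $\sigma$ goes into the design.

An experimenter who knows $\sigma$ well enough to design for it could also weight the observations. When the response is correct, weights $1/\sigma$ are efficient (Koenker 2005). For a *fixed* design, omitting them inflates the variance by at most $(K+1)^2/(4K)$, where $K=\sup\sigma/\inf\sigma$. This is the Kantorovich bound, familiar from least squares; see Watson (1967), Marshall and Olkin (1990) and, for recent comparisons of weights, Bryan, Zhou and Li (2024). It does not say how much of the inefficiency survives when the design is chosen to suit the unweighted estimate, and it takes no account of bias.

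The estimate may also be used to control bias, as in Karson, Manson and Hader (1969) and Sacks and Ylvisaker (1978). Wiens (1998, 2000) chose designs and least squares weights jointly in Huber's setting, and Azriel (2022) treated weighted estimates with random designs. In the numerical study of Wiens (2024), ordinary least squares was often minimax once the design had been optimized. To our knowledge the largest possible gain has not been determined for least squares or for quantile regression, even under homoscedasticity.

In §2 we define this gain, and state that its order is $K/\log(1+\sqrt{K/p})$ whenever $p\ge C\log^2(2K)$. In §3 we obtain the upper bound, valid for all $p$, by converting any design and linear estimate into a design for the unweighted estimate. In §4 we construct models in which no design does essentially better. Then in §5 we find the sharp asymptotic constant for exactly specified responses. Proofs are collected in the Appendix.

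## 2 Approximate quantile regression models and linear estimates

The design space $\chi$ carries a probability measure $\mu$, and we write $\langle g\rangle=\int g\,d\mu$. In Kong and Wiens (2015), and in our examples, $\mu$ is uniform on a finite set or on a compact region. The observations follow
$$
Y=f'(x)\theta+n^{-1/2}\delta_0(x)+\sigma(x)\varepsilon .
$$
The errors are i.i.d., with $\tau$-quantile zero and a smooth positive density $g_\varepsilon$. The $p$ regressors are bounded and $\langle ff'\rangle$ is nonsingular. A linear reparameterization does not affect the loss, so we take $\langle ff'\rangle=I$. The model error ranges over
$$
\Delta_0=\{\delta_0 : \langle\delta_0 f\rangle=0,\ \langle\delta_0^2\rangle\le\eta^2\}.
$$
A design is a probability density $m$ with respect to $\mu$. In continuous spaces with $\eta>0$, absolute continuity is needed for the maximum loss to be finite (Kong and Wiens 2015, §3.2).

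### 2.1 Maximum MSE over $\Delta_0$

Put $\psi_\tau(r)=\tau-I(r<0)$. We call an estimate *linear*, with kernel $h:\chi\to\mathbb R^p$, if
$$
\sqrt n(\hat\theta-\theta)=\langle h\delta_0\rangle+\frac{1}{g_\varepsilon(0)\sqrt n}\sum_{i=1}^n\frac{\sigma(x_i)h(x_i)}{m(x_i)}\psi_\tau(\varepsilon_i)+o_p(1),
$$
where $h$ vanishes off the support of $m$ and $\langle hf'\rangle=I$. Ratios $0/0$ are read as $0$. Define
$$
V=\langle\sigma^2|h|^2/m\rangle,\qquad B=ch_{\max}\langle hh'\rangle ,
$$
with $ch_{\max}$ the largest eigenvalue. The asymptotic MSE of the fitted quantile, averaged over $\chi$, is
$$
\tau(1-\tau)V/g_\varepsilon^2(0)+|\langle h\delta_0\rangle|^2+\langle\delta_0^2\rangle .
$$
Now $h-f$ is orthogonal to $f$ and has moment matrix $\langle hh'\rangle-I$. Hence, if $\chi$ has more than $p$ points, the last two terms have maximum $\eta^2B$ over $\Delta_0$. The maximum MSE is thus proportional to
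$$
\mathcal L(m,h)=V+\gamma B,\qquad \gamma=\eta^2g_\varepsilon^2(0)/\{\tau(1-\tau)\}. \tag{1}
$$

For a function $w\ge0$ define
$$
M_w=\langle wff'\rangle,\qquad h_w=wM_w^{-1}f .
$$
Quantile regression with weights $\omega(x)$ has kernel $h_w$ with $w=\omega m/\sigma$. This follows from the asymptotics in Kong and Wiens (2015), applied to the observations $\omega Y$. For the unweighted estimate $w=m/\sigma$, so that
$$
\langle\sigma w\rangle=1,\qquad V=tr\,(M_w^{-1}M_{\sigma w}M_w^{-1}),\qquad B=ch_{\max}(M_w^{-1}M_{w^2}M_w^{-1}). \tag{2}
$$
Then (1) is their loss $\mathcal L_\nu(\xi|\sigma)$, up to a constant factor and a relabelling of $\nu\in[0,1)$ as $\gamma\in[0,\infty)$. At $\nu=1$ there is nothing to gain, since their design $m\propto\sigma$ attains the least possible value $B=1$.

We use the Gauss–Markov theorem in the following form. If $\langle hf'\rangle=I$ and $h$ vanishes wherever $w$ does, then
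$$
\langle h_w(h-h_w)'/w\rangle=0,\qquad tr\,M_w^{-1}=\langle|h_w|^2/w\rangle\le\langle|h|^2/w\rangle. \tag{3}
$$
Applying this to a subvector $f_0$ of $f$, with $w/\sigma$ in place of $w$, shows that in (2)
$$
V\ge tr\,\langle (w/\sigma)f_0f_0'\rangle^{-1}. \tag{4}
$$

### 2.2 The improvement factor

Let $\mathcal L_{QR}$ be the infimum of (1) over designs, for the unweighted estimate. This is the minimax loss of Kong and Wiens. Let $\mathcal L_{WQR}$ be the infimum over designs and weights, and $\mathcal L_{lin}$ the infimum over all pairs $(m,h)$. Then $\mathcal L_{lin}\le\mathcal L_{WQR}\le\mathcal L_{QR}$.

A change of scale in $\sigma$ is absorbed by $\gamma$, so we assume that $1\le\sigma\le K$. Define
$$
\Gamma(p,K)=\sup\ \mathcal L_{QR}/\mathcal L_{lin},
$$
the supremum being over design spaces, models with $p$ parameters, such scale functions, and $\gamma\ge0$. Let $\Gamma_0(K)$ be the supremum with $\gamma=0$ and $p$ unrestricted.

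**Theorem 1** *There are absolute constants $c,C>0$ for which the following hold.*

*(i) We have*
$$
\frac{cK}{\log(1+\sqrt{K/p})}\le\Gamma(p,K)\le\frac{2K}{\log(1+\sqrt{K/p})},
$$
*the upper bound for all $p,K\ge1$ and the lower bound for $p\ge C\log^2(2K)$.*

*(ii) If $p/K\to\infty$ then $(\tfrac14-o(1))\sqrt{Kp}\le\Gamma(p,K)\le(\tfrac12+o(1))\sqrt{Kp}$.*

*(iii) If $K/p\to\infty$ and $p/\log^2K\to\infty$ then $\Gamma(p,K)\sim K/\log(K/p)$.*

*(iv) As $K\to\infty$, $\Gamma_0(K)\sim K/\log K$.*

*The lower bounds remain true with $\mathcal L_{WQR}$ in place of $\mathcal L_{lin}$. They are obtained on continuous design spaces in (i)–(iii), and on finite ones in (iv).*

The theorem applies equally to ordinary least squares, with $K$ the ratio of the extreme *variances*. To see this put $\varrho=\sigma/\langle\sigma\rangle$, and replace $(\mu,f,h,m)$ by $(\varrho\mu,f/\sqrt\varrho,h/\sqrt\varrho,m/\varrho)$ and $\sigma^2$ by $\langle\sigma\rangle\sigma$. This reversible change preserves $V$ and $B$, and turns $h_{m/\sigma}$ into the least squares kernel. In particular the case $K=1$ shows that the minimax loss in Huber's problem can be improved by a factor of order $\sqrt p$, and by no more among linear estimates. The same design criterion governs M-estimation (Hu and Wiens 2026).

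## 3 Designs which imitate a given estimate

Given any design $m_*$, consider the designs
$$
m\propto\frac{\sigma m_*}{a\sigma+\sigma^2+b\,m_*},\qquad a,b\ge0. \tag{5}
$$
As $a\to\infty$ we recover $m_*$. As $b\to\infty$ we obtain the bias-minimizing rule $m\propto\sigma$ of Kong and Wiens, on the support of $m_*$.

**Theorem 2** *Let $(m_*,h_*)$ have finite loss $\mathcal L_*$, and suppose that $1\le\sigma\le K$ on the support of $m_*$. Let $\mathcal L_1$ be the infimum, over the designs (5), of the loss of unweighted quantile regression.*

*(i) For every $T>0$,*
$$
\mathcal L_1\le\frac{(1+T)K}{\log(1+KT/p)}\,\mathcal L_* .
$$
*If $\gamma=0$ then $p$ may be replaced by $1$.*

*(ii) With $R=\frac12\sqrt{Kp}$, we have $\mathcal L_1\le(R+K+\frac12\sqrt R)\,\mathcal L_*$.*

The loss (1) is jointly convex in $(m,h)$. A convex program, followed by a search over $(a,b)$, therefore gives a design for the unweighted estimate with the guarantee of Theorem 1(i). The logarithm comes from averaging along a path in (5): not all designs on the path can be near the Kantorovich extreme.

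## 4 Examples: Models in which no design replaces the weights

In an unweighted fit, the design determines both how often a point is observed and how much it counts. We construct models in which these two roles conflict. Some rare, noisy strata have their own intercepts, and must be sampled heavily. They then have too much influence on slopes which they share with the rest of the space.

Let $z$ be uniform on the unit sphere of $\mathbb R^4$, and let $y$ be independent of $z$ and uniform on $\{-1,1\}^{Jd}$. Each stratum is a copy of the space of pairs $(z,y)$. For $\lambda_0,\dots,\lambda_J\in(0,1]$ put $\Lambda=diag(\lambda_1I_d,\dots,\lambda_JI_d)$. The regressors $f=(f_0',f_z',f_y')'$ are as follows, with $e_i$ the $i$th coordinate vector of $\mathbb R^q$.

| Stratum | Mass | $\sigma$ | $f_0$ | $f_z$ | $f_y$ |
|---|---|---|---|---|---|
| $\chi_i$, $1\le i\le q$ (rare) | $\kappa/q$ | $K$ | $\sqrt{q/\kappa}\,e_i$ | $2\sqrt{\lambda_0/\kappa}\,z$ | $\kappa^{-1/2}\Lambda^{1/2}y$ |
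| $\chi_z$ | $\pi_z$ | $1$ | $0$ | $2\sqrt{(1-\lambda_0)/\pi_z}\,z$ | $0$ |
| $\chi_y$ | $\pi_y=1/d$ | $1$ | $0$ | $0$ | $\pi_y^{-1/2}(I-\Lambda)^{1/2}y$ |

Here $\pi_z$ is the remaining mass. If $J=0$ we omit $y$ and $\chi_y$. We have $p=q+4+Jd$ and $\langle ff'\rangle=I$. The parameterization $z=(\sqrt t\cos\phi_1,\sqrt t\sin\phi_1,\sqrt{1-t}\cos\phi_2,\sqrt{1-t}\sin\phi_2)$ realizes $\chi$ as a finite union of boxes in $\mathbb R^3$, with $\mu$ uniform. Throughout this section $\gamma=4$, which corresponds to $\nu=.8$ as $\kappa\to0$.

The competing procedure is the minimum variance unbiased choice of Wiens (1998), transferred to quantiles. It has $m\propto\sigma|f|$ and weights $1/|f|$, so that $h=f$, $B=1$ and $V=\langle\sigma|f|\rangle^2$. Since $|f|^2\le p/\kappa$ on the rare strata,
$$
\mathcal L_{WQR}\le(2+\sqrt J+K\sqrt{p\kappa})^2+4. \tag{6}
$$

For the unweighted estimate we must allow the designer to select points within strata, so as to conceal the shared covariates. The next lemma limits what this can achieve. The subscript $kk$ denotes the $k$th diagonal block of size $d$.

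**Lemma 1** *Take any design with finite loss in (2), and let $u$ be the average of $w$ over the rare strata. Then:*

*(a) $V\ge Kq/u$.*

*(b) $B\ge\lambda_0u^2/(\pi_z^{-1}+\lambda_0u)^2$.*

*(c) Suppose that $J\ge1$ and $q\ge p/2$, and let $H$ be the diagonal block of $M_w^{-1}$ belonging to $f_y$. Then $tr\,(H^{-1})_{kk}\le d(\pi_y^{-1}+\lambda_ku)$, and*
$$
V\ge K\,tr\,(H\Lambda^{1/2}X\Lambda^{1/2}H)
$$
*for a matrix $X\succeq0$ which, for each $\alpha\in(0,1)$, has at most $32\alpha^{-2}\log(2B)$ eigenvalues below $(1-\alpha)u$.*

Parts (a) and (b) confine $u$ to an interval. We space the $\lambda_k$ geometrically, so that for every $u$ in this interval some blocks of $y$ are near the Kantorovich extreme.

**Lemma 2** *Let $0<\alpha<1$ and $u,\pi>0$. Suppose that $\lambda_k=\lambda_1(1+\alpha)^{k-1}$, with*
$$
\pi\lambda_1u\le\alpha,\qquad \pi\lambda_1u(1+\alpha)^J\ge1/\alpha. \tag{7}
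$$
*Let $X\succeq0$ have at most $\alpha d$ eigenvalues below $(1-\alpha)u$. Let $H\succ0$ satisfy $tr\,(H^{-1})_{kk}\le(1+\alpha)d(\pi^{-1}+\lambda_ku)$ for $k=1,\dots,J$. Then*
$$
tr\,(H\Lambda^{1/2}X\Lambda^{1/2}H)\ge(1-\alpha)^8d\pi/\alpha .
$$

**Theorem 3** *(i) For $p\ge5$ and $K\ge1$, the model with $J=0$ and $\lambda_0=(Kq)^{-1/2}$ satisfies*
$$
\liminf_{\kappa\to0}\ \mathcal L_{QR}/\mathcal L_{WQR}\ge\tfrac14\sqrt{K(p-4)} .
$$

*(ii) For $0<\alpha\le1/2$ there is a constant $C_\alpha$ such that, if $C_\alpha\log^2(2K)\le p\le K$, then the model with*
$$
d=\Big\lceil\frac{32}{\alpha^3}\log\frac K\alpha\Big\rceil,\quad J=\Big\lceil\frac{\log\{4K/(\alpha^4p)\}}{\log(1+\alpha)}\Big\rceil,\quad\lambda_0=\frac\alpha K,\quad\lambda_k=\frac{\alpha^2d}{2K}(1+\alpha)^{k-1}\ \ (k\ge1)
$$
*is well defined and satisfies*
$$
\liminf_{\kappa\to0}\ \frac{\mathcal L_{QR}}{\mathcal L_{WQR}}\ge\frac{(1-\alpha)^8K}{\alpha\{(2+\sqrt J)^2+4\}} .
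$$

**Example 4.1.** The growth chart study of Kong and Wiens has $p=12$, and its scale function $\sigma\propto.2+x$ on $[0,18]$ has $K=91$. By (i) there is a model with these values of $p$ and $K$ in which weighting divides the minimax loss by more than $6.7$. We make no such claim for the spline model used in that study.

## 5 Exactly specified responses

When $\gamma=0$ there is no bias to discourage the designer from concentrating on a few points. On a support of only $p$ points the weights have no effect at all. We therefore need regressors for which every precise design leaves residual information about the shared slopes, spread evenly over them. A random choice has this property.

For a $2q\times q$ matrix $U$ with orthonormal columns, and a positive diagonal matrix $W$, put
$$
\bar w=\frac{tr\,W}{2q},\qquad a(W)=\frac{tr\,(U'WU)^{-1}}q,\qquad S_W=W-WU(U'WU)^{-1}U'W .
$$
Equivalently,
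$$
v'S_Wv=\min_t\,(v-Ut)'W(v-Ut). \tag{8}
$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms.

**Lemma 3** *Let $T\ge1$, $0<b<1$ and an integer $J\ge1$ be given. There are positive integers $q$ and $s=Jd\le bq$, and a $2q\times(q+s)$ matrix $[U,Z_1]$ with orthonormal columns, with the following property. For every positive diagonal $W$ with $\bar w\,a(W)\le T$ there is a number $u$ such that*
$$
\frac1{4a(W)}\le u\le4\bar w,\qquad\|Z_1'S_WZ_1-uI\|_1\le bs\bar w .
$$

**Theorem 4** *Let $\gamma=0$, let $K\ge1$ and $\alpha\in(0,1/2]$ be rational, and put $J=\lceil\log(64K/\alpha^4)/\log(1+\alpha)\rceil$. There is a model on a finite design space, with $\sigma$ taking only the values $1$ and $K$, for which*
$$
\frac{\mathcal L_{QR}}{\mathcal L_{WQR}}\ge\frac{(1-\alpha)^9}{(1+\alpha)^2}\,\frac K{\alpha J}.
$$

## 6 Summary and concluding remarks

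We have bounded the extent to which the minimax loss of Kong and Wiens (2015), for a given scale function, can be reduced by a linear estimate. For $p\ge C\log^2(2K)$ the bound has the correct order, and regression weights suffice to attain it. Once bias enters the loss the gain can grow with $p$, even when $\sigma$ is constant.

The examples are built to be extreme, and the gain in a particular model may be much smaller. It can be assessed by computing $\mathcal L_{lin}$, which is a convex problem.

Two questions remain open. One is the constant in Theorem 1(ii), which we have located only between $1/4$ and $1/2$. The other is the order of $\Gamma(p,K)$ when $p$ is small relative to $\log^2K$.

Some restriction on $p$ is necessary in the lower bound. For $p=1$, split $\chi$ into $k=1+\lfloor\log_2K\rfloor$ sets on each of which $\sigma$ varies by a factor of at most $2$. One of these contributes at least $1/k$ to $\langle h_*f\rangle=1$. Restricting $(m_*,h_*)$ to it and renormalizing multiplies the loss by at most $k^2$. Theorem 2 then gives $\Gamma(1,K)=O(\log^2(2K))$.

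## Appendix: Derivations

**Proof of Theorem 2**. We work on the support of $m_*$ and put $v=\sigma^2/m_*$. Write $\mathcal L_*=V_*+\gamma B_*$, so that $\langle v|h_*|^2\rangle=V_*$ and $\langle|h_*|^2\rangle\le pB_*$.

Suppose that $0<\sigma w\le m_*$ on this support. Then $M_w$ is nonsingular, because $\langle h_*f'\rangle=I$. Under the design $m=\sigma w/\langle\sigma w\rangle$ the unweighted estimate has kernel $h_w$, and
$$
V=\langle\sigma w\rangle\langle\sigma|h_w|^2/w\rangle\le\langle\sigma|h_w|^2/w\rangle. \tag{A.1}
$$

(i) For $t>0$ define $1/w_t=v/\sigma+t(v+\gamma/p)$. Then $\sigma w_t\le m_*$, and the resulting design has the form (5). Put $h_t=h_{w_t}$ and $\phi(t)=tr\,M_{w_t}^{-1}$. Since $|\partial w_t/\partial t|\le m_*/t$ we may differentiate under the integral, obtaining
$$
\phi'(t)=\langle(v+\gamma/p)|h_t|^2\rangle .
$$
By (A.1) and $B\le\langle|h_t|^2\rangle$,
$$
\mathcal L_1\le\big\langle\{v+\gamma+Kt(v+\gamma/p)\}|h_t|^2\big\rangle\le(p+Kt)\phi'(t).
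$$
If $\gamma=0$ the factor $p+Kt$ may be replaced by $1+Kt$. By (3), $\phi(T)\le\langle|h_*|^2/w_T\rangle\le V_*+T\mathcal L_*$. Since $\phi\ge0$ it follows that
$$
\mathcal L_1\int_0^T\frac{dt}{p+Kt}\le\phi(T)\le(1+T)\mathcal L_*,
$$
which is the assertion.

(ii) Take $1/w=v+t$ with $t=\gamma/(4R)$. This again gives a design of the form (5). By (A.1) and (3),
$$
V\le K(V_*+tpB_*)=KV_*+R\gamma B_* .
$$
This suffices if $\gamma=0$. Otherwise let $e$ be a unit vector, and put $g=e'h_w$ and $g_*=e'h_*$. The orthogonality in (3) gives
$$
t\langle g(g-g_*)\rangle=\langle vg(g_*-g)\rangle\le\langle vg_*^2\rangle/4\le V_*/4 .
$$
Choose $e$ so that $\langle g^2\rangle=B$. Then $\gamma B\le RV_*+\sqrt{\gamma B}\sqrt{\gamma B_*}$, whence $\sqrt{\gamma B}\le\sqrt{RV_*}+\sqrt{\gamma B_*}$. Substituting back,
$$
\gamma B\le RV_*+\sqrt{RV_*\gamma B_*}+\gamma B_*\le RV_*+\tfrac12\sqrt R\,\mathcal L_*+\gamma B_* .
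$$
Adding the two bounds and using $K\ge1$ completes the proof. $\square$

**Proof of Lemma 1**. Write $M=M_w$. Let $E$ and $E_i$ denote averages over all the rare strata and over $\chi_i$, and put $u_i=E_iw$.

(a) By (4), $V\ge K\sum_i1/u_i\ge Kq/u$.

(b) We first show that for every $4\times4$ matrix $G\succ0$ and every $b\in\mathbb R^4$,
$$
E|Gz-b|^{-2}\le E|Gz|^{-2}\le(\det G)^{-1/2}. \tag{A.2}
$$
The first inequality is a form of Newton's theorem on ellipsoidal shells. To verify it, let $P$ be an independent $2\times4$ standard normal matrix. For fixed $v\neq0$, the quantity $2r^{-2}\Pr(|Pv|\le r)$ increases to $|v|^{-2}$ as $r\downarrow0$. The projection of $z$ on a plane is uniform on a disc, so that, given $P$, the vector $PGz$ is uniform on a centred ellipse. Translating a symmetric density with convex upper level sets cannot increase the probability of a centred ball (Anderson 1955). Thus $\Pr(|P(Gz-b)|\le r)\le\Pr(|PGz|\le r)$, and we let $r\downarrow0$.

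The second inequality follows from the Cauchy–Schwarz inequality and $E|Gz|^{-4}=1/\det G$. This last identity is the formula for the volume of an ellipsoid in polar coordinates.

Now let $G$ be the block of $M^{-1}$ belonging to $f_z$. We have $G^{-1}\preceq M_{zz}$ and, since $\langle w\rangle\le1$, $tr\,M_{zz}\le4(\pi_z^{-1}+\lambda_0u)$. Hence $\det G\ge(\pi_z^{-1}+\lambda_0u)^{-4}$. On the rare strata the corresponding part of the kernel is $h_z=2w\sqrt{\lambda_0/\kappa}\,(Gz-b)$, where $b$ depends only on the stratum and on $y$. By the Cauchy–Schwarz inequality, and (A.2) applied conditionally,
$$
B\ge\tfrac14\langle|h_z|^2\rangle\ge\lambda_0E[w^2|Gz-b|^2]\ge\frac{\lambda_0u^2}{E|Gz-b|^{-2}}\ge\lambda_0u^2(\det G)^{1/2}.
$$

(c) The trace bound follows from $H^{-1}\preceq M_{yy}$ and $\langle w\rangle\le1$. On the rare strata introduce the probability law $\tilde E[\,\cdot\,]=E[w\,\cdot\,]/u$. Let $\zeta$ consist of the stratum and $z$, and put $X=u\,\tilde E\,\mathrm{cov}(y|\zeta)$, the covariance being taken under this law. In $V=\langle\sigma w|M^{-1}f|^2\rangle$ retain only the rare strata and the coordinates belonging to $f_y$. For some function $b(\zeta)$ this gives
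$$
V\ge Ku\,\tilde E|H\Lambda^{1/2}y-b(\zeta)|^2\ge K\,tr\,(H\Lambda^{1/2}X\Lambda^{1/2}H).
$$

It remains to count the small eigenvalues of $X$. By (2), $M_{w^2}\preceq BM^2$. For $i\le q$ the $i$th diagonal element of $M_{w^2}$ is $E_iw^2$. The $i$th column of $M$ is $\sqrt{\kappa/q}\,E_i[wf]$, of length at most $u_i\sqrt{p/q}$. Thus $E_iw^2\le2Bu_i^2$, and by Jensen's inequality
$$
E_i[(w/u_i)\log(w/u_i)]\le\log(2B)=:D .
$$
The left side is the relative entropy of the new law of $(z,y)$, within $\chi_i$, with respect to the uniform law.

Put $\hat y_j=\tilde E[y_j|\zeta,y_1,\dots,y_{j-1}]$. A random sign with mean $t$ has relative entropy at least $t^2/2$ with respect to a fair sign. The chain rule therefore gives $\tilde E|\hat y|^2\le2D$. The coordinates of $y-\hat y$ are uncorrelated, with variances $1-\tilde E\hat y_j^2$, and
$$
y-\tilde E[y|\zeta]=(y-\hat y)+(\hat y-\tilde E[\hat y|\zeta]).
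$$
Suppose that $r$ eigenvalues of $X$ lie below $(1-\alpha)u$, and project this identity on their eigenspace. The left side then has mean square at most $(1-\alpha)r$. The two terms on the right have mean squares at least $r-2D$ and at most $2D$ respectively. Hence $\sqrt{(1-\alpha)r}\ge\sqrt r-2\sqrt{2D}$. Since $1-\sqrt{1-\alpha}\ge\alpha/2$, we obtain $r\le32D/\alpha^2$. $\square$

**Proof of Lemma 2**. Take the span of the eigenvectors of $X$ with eigenvalues at least $(1-\alpha)u$, and intersect it with the $k$th coordinate block. Let $P_k$ be the orthogonal projection on this intersection, which has dimension $d_k\ge(1-\alpha)d$. These subspaces are mutually orthogonal, so that $X\succeq(1-\alpha)u\sum_kP_k$ and
$$
\Lambda^{1/2}X\Lambda^{1/2}\succeq(1-\alpha)u\sum_k\lambda_kP_k .
$$
For a unit vector $e$ we have $|He|\ge e'He\ge1/(e'H^{-1}e)$. Summing over an orthonormal basis of the range of $P_k$, and using convexity, gives $tr\,(HP_kH)\ge d_k^3/\{tr\,(H^{-1})_{kk}\}^2$. With $x_k=\pi\lambda_1u(1+\alpha)^{k-1}$ we obtain
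$$
tr\,(H\Lambda^{1/2}X\Lambda^{1/2}H)\ge\frac{(1-\alpha)^4}{(1+\alpha)^2}\,d\pi\sum_{k=1}^J\frac{x_k}{(1+x_k)^2}.
$$
By (7),
$$
\alpha\sum_{k=1}^J\frac{x_k}{(1+x_k)^2}\ge\sum_{k=1}^J\Big(\frac1{1+x_k}-\frac1{1+x_{k+1}}\Big)\ge\frac{1-\alpha}{1+\alpha}.
$$
Finally use $1/(1+\alpha)\ge1-\alpha$. $\square$

**Proof of Theorem 3**. (i) Here $q=p-4$ and $\pi_z=1-\kappa$. With $x=\pi_z\lambda_0u$, parts (a) and (b) of Lemma 1 give
$$
V+4B\ge\pi_z\sqrt{Kq}\,\Big\{\frac1x+\frac{4x^2}{(1+x)^2}\Big\}=\pi_z\sqrt{Kq}\,\Big\{2+\frac{(x-1)^2(2x+1)}{x(1+x)^2}\Big\}.
$$
Thus $\mathcal L_{QR}\ge2(1-\kappa)\sqrt{Kq}$, while the right side of (6) tends to $8$.

(ii) Both $d$ and $J$ are at most a multiple, depending on $\alpha$, of $\log(2K)$. For $C_\alpha$ large we therefore have $q=p-4-Jd\ge p/2$ and $\lambda_J\le2d/(\alpha^2p)<1$. For small $\kappa$ we also have $\pi_z\ge1/2$.

We claim that every design has $V+4B\ge(1-\alpha)^8K/\alpha$. We may suppose that $V+4B<K/\alpha$. Lemma 1(a) then gives $u\ge\alpha p/2$. If $\lambda_0u\ge2$, Lemma 1(b) would give $4B\ge1/\lambda_0=K/\alpha$; hence $u\le2K/\alpha$. Thus
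$$
\frac{\alpha^3p}{4K}\le\pi_y\lambda_1u\le\alpha,
$$
and (7) holds with $\pi=\pi_y$. Moreover $32\alpha^{-2}\log(2B)\le32\alpha^{-2}\log(K/\alpha)\le\alpha d$. Lemmas 1(c) and 2, with $d\pi_y=1$, now yield $V\ge(1-\alpha)^8K/\alpha$. This proves the claim, and we divide by (6). $\square$

**Proof of Lemma 3**. By homogeneity we may take $\bar w=1$. Let $O=[U,Z]$ be uniformly distributed on $SO(2q)$, and let $Z_1$ consist of the first $s=J\lfloor\beta q/J\rfloor$ columns of $Z$. We choose first $\beta\le b$ small, then $\epsilon\le1/10$ small with $1/\epsilon$ an integer, and then $q$ large. In this proof $c$ and $C$ denote absolute constants, and $C_\epsilon$ depends only on $\epsilon$.

We use the concentration inequality of Gromov and Milman (see Meckes 2019, Chapter 5). It states that if $F$ is $L$-Lipschitz on $SO(2q)$ for the Frobenius norm, then
$$
\Pr(|F-\mathbb EF|\ge t)\le2\exp(-cqt^2/L^2). \tag{A.3}
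$$

*Step 1: Large weights.* For a set $\mathcal I$ of rows let $U_{\mathcal I}$ be the corresponding submatrix. There is an absolute $c_0>0$ such that, with probability tending to one,
$$
U_{\mathcal I}U_{\mathcal I}'\succeq\tfrac14I\quad\text{whenever }|\mathcal I|\le c_0q. \tag{A.4}
$$
Indeed, for a fixed unit vector $v$, the function $|U'v|^2$ is $2$-Lipschitz with mean $1/2$. Apply (A.3), with $t=1/8$, on a $1/4$-net of the unit vectors supported in $\mathcal I$. This gives $\|U_{\mathcal I}U_{\mathcal I}'-\frac12I\|\le1/4$. With $k=\lfloor c_0q\rfloor$ there are at most $\binom{2q}k9^k$ net points in all, so the union bound succeeds for small $c_0$.

Assume (A.4), and let $W$ have mean diagonal element at most $2$. Put $C_0=4/c_0$ and $\mathcal I=\{i:w_i>C_0\}$, so that $|\mathcal I|\le c_0q$. Define
$$
Qv=v-UU_{\mathcal I}'(U_{\mathcal I}U_{\mathcal I}')^{-1}v_{\mathcal I}.
$$
Then $\|Q\|\le3$, the vector $Qv$ vanishes on $\mathcal I$, and $v-Qv$ lies in the range of $U$. By (8),
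$$
\|S_W\|\le9C_0. \tag{A.5}
$$
Let $\Pi=U(U'WU)^{-1}U'W$, and let $P$ be the projection on the coordinates outside $\mathcal I$. Then $I-\Pi=(I-\Pi)PQ$. Also $\|\Pi P\|_F^2\le C_0\,q\,a(W)$, because $W^2P\preceq C_0W$. Hence
$$
\|I-\Pi\|_F^2\le Cq\{1+a(W)\}. \tag{A.6}
$$

*Step 2: Reduction to a finite set.* Let $\mathcal N$ be the set of diagonal matrices whose diagonal elements are multiples of $\epsilon^2$ in $[\epsilon,\epsilon^{-2}]$, with mean at most $2$. Then $|\mathcal N|\le\epsilon^{-8q}$.

Given $W$ with $\bar w=1$ and $a(W)\le T$, put $W_1=W+\epsilon I$. Truncate its elements at $\epsilon^{-2}$ to get $W_2$, and round these down to get $W_3\in\mathcal N$. We compare these matrices by means of (8).

- We have $0\preceq S_{W_1}-S_W\preceq\epsilon(I-\Pi)'(I-\Pi)$, to which (A.6) applies.
- The matrices $W_1$ and $W_2$ differ in at most $4\epsilon^2q$ places. The difference $S_{W_1}-S_{W_2}\succeq0$ annihilates every $v$ whose $W_2$-residual vanishes in these places. It therefore has rank at most $4\epsilon^2q$, and its norm is bounded by (A.5).
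- Since $(1-\epsilon)W_2\preceq W_3\preceq W_2$, we have $0\preceq S_{W_2}-S_{W_3}\preceq\epsilon W_2$.

Taking traces,
$$
\|S_W-S_{W_3}\|_1\le CT\epsilon q. \tag{A.7}
$$
Similarly $(U'W_2U)^{-1}-(U'W_1U)^{-1}$ has rank at most $4\epsilon^2q$ and norm at most $1/\epsilon$. Since $a(W)\ge q/tr\,(U'WU)\ge1/2$, it follows that
$$
a(W_3)\le\{a(W)+4\epsilon\}/(1-\epsilon)\le2a(W). \tag{A.8}
$$

*Step 3: Expectations.* Fix $W\in\mathcal N$, and put
$$
u(W)=q^{-1}tr\,(Z'S_WZ),\qquad F(W)=q^{-1/2}\|Z_1'S_WZ_1-u(W)I\|_F .
$$
Suppose that a symmetric $k\times k$ matrix $S$, with $k\ge3$, has a rotation invariant law. By the fourth moments of the uniform law on a sphere, each element of $S-k^{-1}(tr\,S)I$ has mean square at most $2\mathbb E\|S\|^2/k$. This applies to $Z'S_WZ$, whose norm is at most $9C_0$ under (A.4) and at most $\epsilon^{-2}$ always. Hence $\mathbb EF(W)\le C\beta$ for large $q$.

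Let $\Sigma$ be the Schur complement of the leading $(q-1)\times(q-1)$ block of $O'WO$. Its law is rotation invariant and its eigenvalues lie in $[\epsilon,\epsilon^{-2}]$. The last diagonal element of $(U'WU)^{-1}$ is $1/\Sigma_{11}$, and the first of $Z'S_WZ$ is $\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}$. By symmetry, Jensen's inequality and the moment bound just stated,
$$
\mathbb Ea(W)=\mathbb E\Sigma_{11}^{-1}\ge1/\mathbb E\Sigma_{11},\qquad\mathbb Eu(W)\ge\mathbb E\Sigma_{11}-C_\epsilon/q .
$$
Therefore $\mathbb Ea(W)\,\mathbb Eu(W)\ge1-C_\epsilon/q$.

*Step 4: Uniformity.* The matrices $(U'WU)^{-1}$ and $Z'S_WZ=(Z'W^{-1}Z)^{-1}$ are $C_\epsilon$-Lipschitz functions of $O$ in the Frobenius norm. Thus $a(W)$, $u(W)$ and $F(W)$ are $C_\epsilon q^{-1/2}$-Lipschitz. By (A.3) a deviation of fixed size $t$ has probability at most $2\exp(-q^2t^2/C_\epsilon)$, which is $o(1/|\mathcal N|)$. For large $q$ there is consequently a matrix $O$ satisfying (A.4), for which
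$$
a(W)u(W)\ge1/2\quad\text{and}\quad F(W)\le C\beta\qquad\text{for all }W\in\mathcal N .
$$

For a general $W$ as in Step 2 take $u=u(W_3)$. Then $u\le q^{-1}tr\,W_3\le4$, and $u\ge1/\{4a(W)\}$ by (A.8). By (A.7),
$$
\|Z_1'S_WZ_1-uI\|_1\le\sqrt{sq}\,F(W_3)+CT\epsilon q\le C(\sqrt\beta+T\epsilon/\beta)s .
$$
This is at most $bs$ for suitable $\beta$ and $\epsilon$. $\square$

**Proof of Theorem 4**. Apply Lemma 3 with $T=2K/\alpha^2$ and $b=\alpha^2/(4TJ)$. Put
$$
\kappa=\frac{\alpha^2s}{2qK^2},\qquad\pi=1-\kappa\ge1-\alpha,\qquad\lambda_k=\frac{\alpha^3s}{8qK}(1+\alpha)^{k-1}.
$$
Then $\lambda_J\le8b/\alpha<1$.

The design space has $2q$ rare points, each of mass $\kappa/(2q)$, at which $\sigma=K$. Their regressors are the rows of $\sqrt{2q/\kappa}\,[U,Z_1\Lambda^{1/2}]$. The remaining mass is spread evenly over $y\in\{-1,1\}^s$, where $\sigma=1$ and $f'=(0',\pi^{-1/2}y'(I-\Lambda)^{1/2})$. Then $\langle ff'\rangle=I$. The masses are rational, so $\mu$ can be made uniform by repeating points. This does not alter the problem, since $V$ in (2) depends only on the total design mass given to the copies of each point.

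As at (6),
$$
\mathcal L_{WQR}\le\langle\sigma|f|\rangle^2\le(\sqrt s+K\sqrt{2q\kappa})^2=(1+\alpha)^2s .
$$
It remains to show that $V\ge(1-\alpha)^9Ks/(\alpha J)$ for the unweighted estimate and every design. By continuity we may suppose that $w>0$, and since $\alpha J\ge1$ we may suppose that $V\le Ks$.

Let $W$ hold the values of $w$ at the rare points. From $\langle\sigma w\rangle=1$ we get $\bar w\le2qK/(\alpha^2s)$. From (4) we get $V\ge Kq\,a(W)$, so that $a(W)\le s/q$. Thus $\bar w\,a(W)\le T$. With $X=Z_1'S_WZ_1$, Lemma 3 supplies $u$ such that
$$
\frac q{4s}\le u\le\frac{8qK}{\alpha^2s},\qquad\|X-uI\|_1\le bs\bar w\le4bTsu=\alpha^2du .
$$
The first pair of bounds gives $\alpha^3/(64K)\le\pi\lambda_1u\le\alpha$, and hence (7). The last bound shows that at most $\alpha d$ eigenvalues of $X$ lie below $(1-\alpha)u$, and that $tr\,X_{kk}\le(1+\alpha)du$.

Let $H$ be the lower right $s\times s$ block of $M_w^{-1}$. Then $H^{-1}=L+\Lambda^{1/2}X\Lambda^{1/2}$, where $L$ is the contribution of the points with $\sigma=1$ and has diagonal elements at most $1/\pi$. All the hypotheses of Lemma 2 therefore hold. Retaining in $V$ only the rare points and the last $s$ coordinates, and using (8),
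$$
V\ge K\,tr\,(H\Lambda^{1/2}X\Lambda^{1/2}H)\ge\frac{(1-\alpha)^8Kd\pi}\alpha\ge\frac{(1-\alpha)^9Ks}{\alpha J}.\qquad\square
$$

**Proof of Theorem 1**. Write $\Phi=K/\log(1+\sqrt{K/p})$.

If $K\le p$ then $\sqrt{Kp}\le\Phi\le\sqrt{Kp}/\log2$. The factor in Theorem 2(ii) is at most $2\sqrt{Kp}$, and that in Theorem 3(i) is at least $\sqrt{Kp}/(4\sqrt5)$ for $p\ge5$. If $K\ge p$, use Theorem 2(i) with $T=1$, and Theorem 3(ii) with $\alpha=1/2$, in which $J=O(\log(1+\sqrt{K/p}))$. This proves (i).

Part (ii) is immediate from Theorems 2(ii) and 3(i).

For the upper bounds in (iii) and (iv), apply Theorem 2(i) with $T=1/\log(K/p)$ and $T=1/\log K$ respectively. For the lower bounds fix $\alpha$. In Theorem 3(ii) we have $J\sim\log(K/p)/\log(1+\alpha)$. In Theorem 4, applied with $\lfloor K\rfloor$, we have $J\sim\log K/\log(1+\alpha)$. Pass to the limit and then let $\alpha\to0$. $\square$
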